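# Energy shaping with indefinite metrics: half actuation is the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study energy shaping without gyroscopic forces, with closed-loop metrics of any signature, for analytic simple mechanical systems whose control codistribution is integrable. If such a system is linearly controllable and at least half of its degrees of freedom are actuated, then some energy shaping feedback makes the equilibrium linearly stable, and nonlinearly stable for doubly exponentially long times. With two degrees of freedom it makes the equilibrium Lyapunov stable. The fraction one half is sharp: with fewer actuators and a generic open-loop metric, a nondegenerate maximum of the potential remains unstable under every energy shaping feedback. As an example, an underactuated planar inverted $n$-link pendulum can be linearly stabilized in this way if and only if it is linearly controllable and at least half of its joints are actuated. The closed-loop metric is then never definite.

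## 1. Introduction

The energy shaping method looks for a feedback under which a mechanical control system moves like another mechanical system, with a new metric and a new potential function. It was developed as the method of controlled Lagrangians [6, 7] and, on the Hamiltonian side, as IDA-PBC [15]. The new metric has to solve an overdetermined system of partial differential equations. Auckly, Kapitanski and White [4] reduced this system to linear equations, the first of which is the $\lambda$-equation, and formal integrability was studied in [11].

For linear mechanical systems, controllability is enough for the method to succeed [18]. For nonlinear systems, the general results concern small degrees of underactuation. With one degree of underactuation, Chang [9] showed that linear controllability yields a positive-definite closed-loop energy, provided that gyroscopic forces quadratic in the velocity are admitted; see also [12]. Ng [14] treated two degrees of underactuation under additional conditions. Without gyroscopic forces there are fewer solutions. Auckly and Kapitanski [3] singled out a family of *basic* solutions, which always exist, and showed by a symbolic computation that a double pendulum on a wheel has no others.

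Gharesifard [10] observed that gyroscopic forces can be avoided if the closed-loop metric is allowed to be indefinite. He proved that every linearly controllable system with one degree of underactuation can then be stabilized, in the sense that the linearized closed-loop system is stable. He also gave an example in which an indefinite metric is unavoidable.

We ask for which degrees of underactuation this theorem holds. Consider analytic systems with $n$ degrees of freedom, $m$ of them unactuated, and with an integrable control codistribution. We show that the theorem holds exactly when
$$2m\le n .$$
In this range we also go beyond linear stability, which needs a separate argument because an indefinite energy is not a Lyapunov function. The feedback of Theorem 4.5 gives stability for doubly exponentially long times for every $n$, and Lyapunov stability for $n=2$. We do not claim Lyapunov stability for $n\ge3$. When $2m>n$, Theorem 5.5 shows that for a generic open-loop metric no energy shaping feedback stabilizes a nondegenerate maximum of the potential. The same failure occurs at some linearly controllable saddles of index one. The obstruction comes from the curvature tensor, and it also explains the example of [10].

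Section 2 states the problem, and Section 3 collects the known results that we use. Sections 4 and 5 treat the cases $2m\le n$ and $2m>n$. Section 6 applies both to the inverted $n$-link pendulum.

**Notation.** A nondegenerate symmetric tensor $\mathbb G$ defines the map $\mathbb G^\flat:\mathsf{TQ}\to\mathsf T^*\mathsf Q$, with inverse $\mathbb G^\sharp$. It has signature $(p,n-p)$ if it has $p$ positive squares. We write $\nabla$ for the Levi-Civita connection of the open-loop metric $\mathbb G$, and $R(v,w,X,Y)=\mathbb G(R(v,w)X,Y)$ for its curvature. Symmetric matrices are identified with quadratic forms, and scalars with multiples of the identity matrix.

## 2. Statement of the problem

Throughout, a *system* is an analytic simple mechanical control system $\Sigma=(\mathsf Q,\mathbb G,V,\mathcal W)$ together with a point $q_0$ at which $dV(q_0)=0$. Here $\mathsf Q$ has dimension $n$, $\mathbb G$ is a Riemannian metric, and $\mathcal W\subset\mathsf T^*\mathsf Q$ is an integrable codistribution of constant rank $r=n-m$, with $1\le m<n$. We put $\mathcal D=\operatorname{coann}(\mathcal W)$. The equations of motion are
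$$\nabla_{\gamma'}\gamma'=-\mathbb G^\sharp dV+\mathbb G^\sharp u,\qquad u\in\mathcal W .$$
All considerations are local near $q_0$.

Let $\mathbb G_{\rm cl}$ be a smooth pseudo-Riemannian metric with Levi-Civita connection $\nabla^{\rm cl}$, and let $V_{\rm cl}$ be a smooth function with $dV_{\rm cl}(q_0)=0$. The difference $\Delta=\nabla^{\rm cl}-\nabla$ is a symmetric tensor. The force
$$u(v)=-\mathbb G^\flat\Delta(v,v)-\mathbb G^\flat\mathbb G_{\rm cl}^\sharp dV_{\rm cl}+dV$$
turns the equations of motion into $\nabla^{\rm cl}_{\gamma'}\gamma'=-\mathbb G_{\rm cl}^\sharp dV_{\rm cl}$.

**Definition 2.1.** This force is an *energy shaping feedback* if it takes its values in $\mathcal W$. With $\lambda=\mathbb G_{\rm cl}^\sharp\mathbb G^\flat$, this means that
$$\mathbb G(\Delta(\cdot,\cdot),X)=0\quad\text{and}\quad dV_{\rm cl}(\lambda X)=dV(X)\qquad\text{for all }X\in\mathcal D. \tag{2.1}$$
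The feedback is *linearly stabilizing* if
$$T=\mathbb G_{\rm cl}^\sharp(q_0)\operatorname{Hess}^\flat(V_{\rm cl})(q_0)$$
is diagonalizable with positive eigenvalues.

This is the notion of stabilization used in [10]. The linearized closed-loop system is $\ddot q=-Tq$. If $T$ has an eigenvalue outside $[0,\infty)$, this linear system has an eigenvalue with positive real part. The equilibrium is then Lyapunov unstable, and we call it *exponentially unstable*.

Choose coordinates $(x,y)\in\mathbb R^m\times\mathbb R^r$ centered at $q_0$ with $\mathcal W=\operatorname{span}\{dy^1,\dots,dy^r\}$. For symmetric $r\times r$ matrices $N$ and $C$, with $N$ invertible, put
$$M=\begin{pmatrix}1&0\\0&N\end{pmatrix},\qquad K=\begin{pmatrix}A&B\\B^\top&C\end{pmatrix}. \tag{2.2}$$
After replacing $x$ by a suitable linear function of $(x,y)$, we may assume that $\mathbb G(q_0)$ and $\operatorname{Hess}(V)(q_0)$ have the form (2.2) with $(N,C)=(N_0,C_0)$. This defines $A=A^\top$ and $B$, which are fixed from now on. By the Hautus test [17], $\Sigma$ is linearly controllable if and only if $(A,B)$ is a controllable pair. Equivalently,
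$$\text{no eigenvector of }A\text{ lies in }\ker B^\top. \tag{2.3}$$

## 3. Summary of some known results

### 3.1. The $\lambda$-equation and its basic solutions

The first lemma is due to [4]. We include the proof to show that the signature plays no role.

**Lemma 3.1.** *For an energy shaping feedback, the symmetric tensor $\Lambda(v,w)=\mathbb G(\lambda v,w)$ satisfies $(\nabla_v\Lambda)(X,Y)=0$ for all $v\in\mathsf{TQ}$ and $X,Y\in\mathcal D$.*

*Proof.* The tensor $\Lambda$ is $\mathbb G_{\rm cl}^{-1}$ with its indices lowered by $\mathbb G$. Since $\nabla\mathbb G=0$ and $\nabla^{\rm cl}\mathbb G_{\rm cl}^{-1}=0$,
$$(\nabla_v\Lambda)(X,Y)=-\mathbb G(\Delta(v,\lambda Y),X)-\mathbb G(\Delta(v,\lambda X),Y).$$
The right-hand side vanishes by (2.1). ∎

**Lemma 3.2** ([3, Remark 2.2]). *Let*
$$\mathbb G_{\rm cl}=\mathbb G+h_{ab}(y)\,dy^a\otimes dy^b,\qquad V_{\rm cl}=V+U(y),$$
*where $h$ is symmetric, $\mathbb G_{\rm cl}(q_0)$ is nondegenerate and $dU(0)=0$. Then $(\mathbb G_{\rm cl},V_{\rm cl})$ defines an energy shaping feedback.*

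*Proof.* The two Lagrangians differ by a function of $(y,\dot y)$, so they have the same Euler–Lagrange equations in the variables $x$. Hence the $dx$-components of $u$ vanish. ∎

We call these feedbacks *basic*. A constant $h$ and a quadratic $U$ realize any pair (2.2) as $(\mathbb G_{\rm cl}(q_0),\operatorname{Hess}(V_{\rm cl})(q_0))$.

### 3.2. Elliptic equilibria

Let $H$ be an analytic Hamiltonian near $0\in\mathbb R^{2n}$ of the form $H=\alpha\cdot I+O(|\zeta|^3)$, where $I_j=\frac12(\zeta_j^2+\zeta_{n+j}^2)$. The numbers $\alpha_j$ may have either sign. We call $\alpha$ *Diophantine* if $|k\cdot\alpha|\,|k|^n$ is bounded away from zero on $\mathbb Z^n\setminus\{0\}$. Almost every $\alpha$ has this property. The Birkhoff normal form of $H$ is then
$$\alpha\cdot I+\tau(I)+O(|\zeta|^5),$$
where $\tau$ is a quadratic form, the *torsion*. If $H$ is changed by a quartic form and by terms of higher order, then $\tau$ changes by the average of that quartic form over the tori $I=\text{const}$.

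**Theorem 3.3.** *Suppose that $\alpha$ is Diophantine and that $\tau$ is positive-definite on the hyperplane $\alpha\cdot I=0$.*

1. *There are $c_1,c_2>0$ such that, for all small $\delta$, a solution with $|\zeta(0)|\le\delta$ satisfies $|\zeta(t)|\le c_1\delta$ for $|t|\le\exp\exp(c_2\delta^{-1/(n+1)})$.*
2. *If $n=2$, the origin is Lyapunov stable.*

Part 2 is Arnold's stability theorem [2, 16]. If $\tau$ is positive-definite on all of $\mathbb R^n$, part 1 is a case of [8, Theorem B], since a polynomial with a definite quadratic leading term is stably steep in the sense of that paper. This convex case goes back to [13]. The general case follows by the usual device of replacing $H$ with $H+kH^2$. The new torsion $\tau+k(\alpha\cdot I)^2$ is positive-definite for large $k$. The new Hamiltonian has the same orbits, with time rescaled on each by the constant $1+2kH$, which is close to $1$.

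### 3.3. Monodromy

The uniform position theorem [1, Chapter III, §1] says that the intersection points of an irreducible complex plane curve of degree $n\ge2$ with a general line are permuted by the full symmetric group as the line varies. We use the following case.

**Lemma 3.4.** *Let $f,g$ be coprime polynomials with $\deg g<\deg f=n$, $n\ge2$, and suppose that $f$ has simple roots. Let $\mu_1(s,t),\dots,\mu_n(s,t)$ be the germs at $(0,0)$ of the roots of $f(\mu)-(t+s\mu)g(\mu)$. Then every permutation of these germs is obtained by analytic continuation along a loop in $\mathbb C^2$.*

*Proof.* The map $\mu\mapsto[f:g:\mu g]$ has no base points. It is birational onto its image, because $\mu$ is the ratio of the last two coordinates. The image is therefore an irreducible curve of degree $n$. The roots parametrize its intersections with the lines $z_0=tz_1+sz_2$, which form a Zariski-open subset of the dual plane. ∎

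## 4. Stabilization of systems that are at least half actuated

In this section $\Sigma$ is linearly controllable and $2m\le n$, that is, $m\le r$. We construct a basic feedback in three steps.

1. We choose $(N,C)$ so that $M^{-1}K$ has simple positive eigenvalues.
2. We perturb $(N,C)$ so that the actuated components of the normal modes are in general position.
3. We use this to assign the torsion on the hyperplane $\alpha\cdot I=0$.

The inequality $m\le r$ is used twice, in Proposition 4.1 and in Lemma 4.3.

In the first step, $m$ of the actuated coordinates are made to imitate a copy of the unactuated ones with negative mass. The idea combines Bateman's doubling of a system by its mirror image [5] with the separation principle for observer-based control [17].

**Proposition 4.1.** *For each integer $p$ with $m\le p\le n-m$, there is a pair $(N,C)$ such that $M$ has signature $(p,n-p)$ and $M^{-1}K$ has $n$ distinct positive eigenvalues.*

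*Proof.* By pole placement [17], there is an $r\times m$ matrix $F$ such that $E=A+BF$ has real eigenvalues $\|A\|<\rho_1<\dots<\rho_m$. This condition is open and $r\ge m$, so we may take $F$ of rank $m$. Complete it to an invertible matrix $(F\ F')$ and write $y=Fz+F'z'$, with $z\in\mathbb R^m$ and $z'\in\mathbb R^{r-m}$.

First consider the subspace $z'=0$. For small $\delta>0$, take the quadratic forms
$$N=-|z|^2,\qquad C=-z^\top(A+2BF)z-\delta|z|^2 .$$
With $w=x-z$, the forms (2.2) become
$$M=|w|^2+2w^\top z,\qquad K=w^\top Aw+2w^\top Ez-\delta|z|^2 .$$
For $\mu>\|A\|$, a Schur complement in the coordinates $(w,z)$ gives
$$\det(K-\mu M)=\det(A-\mu)\,\det(S(\mu)-\delta),\qquad S(\mu)=(E-\mu)^\top(\mu-A)^{-1}(E-\mu).$$
The matrix $S(\mu)$ is positive-definite unless $\mu$ is one of the $\rho_j$. At each $\rho_j$ it is positive-semidefinite with a one-dimensional kernel. Fix numbers
$$\|A\|<t_0<\rho_1<t_1<\dots<\rho_m<t_m.$$
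For small $\delta$, $\det(S(\mu)-\delta)$ is positive at each $t_j$ and negative at each $\rho_j$. This gives $2m$ distinct positive eigenvalues, and $M$ has signature $(m,m)$ on this subspace.

Now choose distinct positive numbers $\nu_1,\dots,\nu_{r-m}$, different from these eigenvalues, and signs $s_k=\pm1$, exactly $p-m$ of them positive. Add $L^2\sum s_k(z'_k)^2$ to $N$ and $L^2\sum s_k\nu_k(z'_k)^2$ to $C$. In the variable $z''=Lz'$, the only term that couples $z''$ to $(x,z)$ is $2L^{-1}x^\top BF'z''$. It tends to zero as $L\to\infty$. Simple real eigenvalues stay simple and real under small real perturbations, so any large $L$ will do. ∎

Suppose that $M^{-1}K$ has distinct positive eigenvalues $\mu_1,\dots,\mu_n$. Its eigenvectors $e_j$ can be normalized so that
$$e_i^\top Me_j=\epsilon_j\delta_{ij},\qquad e_i^\top Ke_j=\epsilon_j\mu_j\delta_{ij},\qquad\epsilon_j=\pm1 .$$
Let $y_j\in\mathbb R^r$ be the $y$-component of $e_j$. These vectors span $\mathbb R^r$, and by (2.3) none of them is zero. We call such a pair $(N,C)$ *general* if any $r$ of the vectors $y_j$ are linearly independent. General pairs form an open set.

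**Lemma 4.2.** *Every pair $(N,C)$ for which $M^{-1}K$ has distinct positive eigenvalues is a limit of general pairs.*

*Proof.* Choose $a\in\mathbb R^r$ with $a_j=a^\top y_j\ne0$ for all $j$, and consider the pairs $(N-s\,aa^\top,\ C+t\,aa^\top)$. A nonzero vector $\sum\xi_je_j$ is an eigenvector for such a pair, with eigenvalue $\mu$, if
$$\epsilon_j(\mu-\mu_j)\xi_j=(t+s\mu)\,a_j\sum_ka_k\xi_k,\qquad j=1,\dots,n. \tag{4.1}$$
Put
$$f=\prod_j(\mu-\mu_j),\qquad f_j=\frac f{\mu-\mu_j},\qquad g=\sum_j\epsilon_ja_j^2f_j .$$
Since $g(\mu_j)\neq0$ for all $j$, the polynomials $f$ and $g$ are coprime. The vector with components $\xi_j=\epsilon_ja_jf_j(\mu)$ is never zero, and it solves (4.1) whenever $f(\mu)=(t+s\mu)g(\mu)$. Hence, for small $(s,t)$, the eigenvalues are the roots $\mu_j(s,t)$ of Lemma 3.4. The $y$-components of the eigenvectors are proportional to $\eta(\mu_j(s,t))$, where
$$\eta(\mu)=\sum_k\epsilon_ka_kf_k(\mu)\,y_k$$
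is a polynomial map that does not depend on $(s,t)$.

For each set $J$ of $r$ indices, consider the analytic germ $\det\big(\eta(\mu_j(s,t))\big)_{j\in J}$. One of these germs is nonzero at $(0,0)$, because $\eta(\mu_j)$ is a nonzero multiple of $y_j$ and the $y_j$ span $\mathbb R^r$. By Lemma 3.4, analytic continuation carries any one of these germs to any other, up to sign. So none of them vanishes identically, and they are all nonzero at some arbitrarily small real $(s,t)$. ∎

For $a\in\mathbb R^r$, let $\bar a\in\mathbb R^n$ have components $\bar a_j=(a^\top y_j)^2$. Let $\mathscr Q\subset\mathbb R^n$ be the span of these vectors. It consists of the vectors $(Q(y_j))_j$, where $Q$ is a quadratic form on $\mathbb R^r$. Put $D=\operatorname{diag}(\mu_1,\dots,\mu_n)$. The first part of the next lemma is Castelnuovo's classical argument [1, Chapter III, §2].

**Lemma 4.3.** *For a general pair, $\dim\mathscr Q\ge n-1$ and $\mathscr Q+D\mathscr Q=\mathbb R^n$.*

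*Proof.* Fix $j\le n-1$. Since $n-2\le2(r-1)$, the vectors $y_i$ with $i\le n-1$ and $i\ne j$ can be divided into two groups of at most $r-1$ vectors. Each group is annihilated by a linear form that does not annihilate $y_j$. The product of the two forms vanishes at all these $y_i$ and not at $y_j$. Thus $\mathscr Q$ projects onto the first $n-1$ coordinates.

If $\mathscr Q\ne\mathbb R^n$, write $\mathscr Q=c^\perp$. The vector $c$ has at least two nonzero components, since no $y_j$ is zero. Hence $D^{-1}c$ is not parallel to $c$, and the hyperplanes $\mathscr Q$ and $D\mathscr Q=(D^{-1}c)^\perp$ are distinct. ∎

Write $(x,y)=\sum\xi_je_j$ and $\omega_j=\sqrt{\mu_j}$. The quadratic part of the closed-loop Lagrangian is $\frac12\sum\epsilon_j(\dot\xi_j^2-\mu_j\xi_j^2)$. Up to an additive constant, the Hamiltonian therefore has the form of Section 3.2, with
$$\alpha_j=\epsilon_j\omega_j,\qquad I_j=\frac{\pi_j^2+\mu_j\xi_j^2}{2\omega_j},$$
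where $\pi_j$ is the momentum conjugate to $\xi_j$.

**Proposition 4.4.** *Let $(N,C)$ be a general pair for which $\alpha$ is Diophantine, and let $\tau_*$ be any quadratic form on the hyperplane $\Pi=\{\alpha\cdot I=0\}$. Then there is a basic feedback with $\tau|_\Pi=\tau_*$ that realizes $(N,C)$. Its $h$ and $U$ are polynomials of degrees at most two and four.*

*Proof.* Start from the constant $h$ and the quadratic $U$ that realize $(N,C)$. Add to the closed-loop Lagrangian a linear combination $\ell$ of the functions
$$(a^\top y)^2(b^\top\dot y)^2\quad\text{and}\quad(a^\top y)^4,\qquad a,b\in\mathbb R^r .$$
The feedback is still basic. The Hamiltonian changes by $-\ell$, evaluated at $\dot\xi_j=\epsilon_j\pi_j$, and by terms of order at least five. So $\tau$ changes by minus the torus average $\langle\ell\rangle$. It suffices to show that these averages give all quadratic forms on $\Pi$.

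Put $w_j=I_j/\omega_j$. On a torus, $\xi_j=\sqrt{2w_j}\cos\phi_j$ and $\dot\xi_j=\sqrt{2\mu_jw_j}\sin\phi_j$. With $\kappa_{ij}=1-\frac12\delta_{ij}$, averaging over $\phi$ gives
$$\big\langle(a^\top y)^2(b^\top\dot y)^2\big\rangle=\sum_{i,j}\kappa_{ij}\,\bar a_i\,\mu_j\bar b_j\,w_iw_j,\qquad\big\langle(a^\top y)^4\big\rangle=3\sum_{i,j}\kappa_{ij}\,\bar a_i\bar a_j\,w_iw_j. \tag{4.2}$$
In the variables $w$ we have $\Pi=\theta^\perp$, where $\theta_j=\epsilon_j\mu_j\ne0$. A linear functional on the quadratic forms on $\Pi$ is given by $w_iw_j\mapsto P_{ij}$, where $P$ is symmetric and $P\theta=0$. Suppose that it annihilates all the forms (4.2). Then the symmetric matrix $\tilde P_{ij}=\kappa_{ij}P_{ij}$ satisfies
$$\bar a^\top\tilde PD\bar b=0,\qquad\bar a^\top\tilde P\bar a=0\qquad\text{for all }a,b. \tag{4.3}$$
We must show that $P=0$. If $\mathscr Q=\mathbb R^n$, this follows from the first equation.

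Otherwise let $\mathscr Q=c^\perp$ and $c'=D^{-1}c$. The first equation says that $\mathscr Q$ and $D\mathscr Q$ are $\tilde P$-orthogonal. Their sum is $\mathbb R^n$, so their intersection lies in $\ker\tilde P$. Hence
$$\tilde P=\beta_1cc^\top+\beta_2c'c'^\top+\beta_3(cc'^\top+c'c^\top).$$
Choose $a,b$ with $c'^\top\bar a\ne0$ and $c^\top D\bar b\ne0$, which is possible since $\mathscr Q\neq D\mathscr Q$. The two equations (4.3) then give $\beta_3=0$ and $\beta_2=0$. Thus $P=\beta_1\big(cc^\top+\operatorname{diag}(c_j^2)\big)$, and
$$0=\theta^\top P\theta=\beta_1\Big((c^\top\theta)^2+\sum_jc_j^2\theta_j^2\Big).$$
The expression in parentheses is positive, so $\beta_1=0$. ∎

**Theorem 4.5.** *Let $\Sigma$ be a linearly controllable analytic system with an integrable control codistribution and with $2m\le n$. For each integer $p$ with $m\le p\le n-m$, there is an analytic energy shaping feedback, with closed-loop metric of signature $(p,n-p)$, that has the following properties.*

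1. *It is linearly stabilizing.*
2. *There are $c_1,c_2>0$ such that, for all small $\delta$, every closed-loop trajectory that starts within distance $\delta$ of $(q_0,0)\in\mathsf{TQ}$ stays within distance $c_1\delta$ for*
$$|t|\le\exp\exp\big(c_2\,\delta^{-1/(n+1)}\big).$$
3. *If $n=2$, the equilibrium is Lyapunov stable.*

*Proof.* Proposition 4.1 and Lemma 4.2 give a general pair $(N,C)$ with the required signature. Under a variation $(\dot N,\dot C)$, the eigenvalues vary by
$$\dot\mu_j=\epsilon_j\,y_j^\top(\dot C-\mu_j\dot N)y_j .$$
Since $\mathscr Q+D\mathscr Q=\mathbb R^n$, the map $(N,C)\mapsto\alpha$ is a submersion at this pair. So some nearby general pair has Diophantine $\alpha$. Apply Proposition 4.4 to that pair with a positive-definite $\tau_*$, and then apply Theorem 3.3. The Legendre transformation is an analytic local diffeomorphism, so the conclusions carry over to $\mathsf{TQ}$ after a change of constants. ∎

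## 5. Systems that are less than half actuated

To prove sharpness we must control all solutions of (2.1), and not only the basic ones. For $X\in\mathcal D_{q_0}$ define
$$\mathcal N_X=\{v\in\mathsf T_{q_0}\mathsf Q:\ (\nabla dy^a)(v,X)=0,\ a=1,\dots,r\}.$$
If $X$ is extended to a section of $\mathcal D$, then $(\nabla dy^a)(v,X)=-dy^a(\nabla_vX)$. Thus $v\in\mathcal N_X$ if and only if $\nabla_vX\in\mathcal D$. Note that $\dim\mathcal N_X\ge m$.

**Proposition 5.1.** *Every energy shaping feedback satisfies, at $q_0$,*
$$R(v,w,X,\lambda X)=0\qquad\text{for all }X\in\mathcal D_{q_0}\text{ and }v,w\in\mathcal N_X. \tag{5.1}$$

*Proof.* Extend $X$ to a section of $\mathcal D$ and $w$ to a vector field. Differentiating the identity $(\nabla_w\Lambda)(X,X)=0$ along $v$ gives
$$(\nabla^2_{v,w}\Lambda)(X,X)+(\nabla_{\nabla_vw}\Lambda)(X,X)+2(\nabla_w\Lambda)(\nabla_vX,X)=0 .$$
The last two terms vanish by Lemma 3.1, since $\nabla_vX\in\mathcal D$. Exchange $v$ and $w$ and subtract. The Ricci identity gives $\Lambda(R(v,w)X,X)=0$, which is (5.1). ∎

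**Definition 5.2.** The pair $(\mathbb G,\mathcal W)$ is *rigid* at $q_0$ if every linear map $\lambda:\mathcal D_{q_0}\to\mathsf T_{q_0}\mathsf Q$ that satisfies (5.1), and $\mathbb G(\lambda X,Y)=\mathbb G(X,\lambda Y)$ for $X,Y\in\mathcal D_{q_0}$, is a multiple of the inclusion.

For fixed $\mathcal W$, rigidity depends only on the 2-jet of $\mathbb G$ at $q_0$. The next proposition holds for every $m$.

**Proposition 5.3.** *Let $(\mathbb G,\mathcal W)$ be rigid at $q_0$, and consider any energy shaping feedback.*

1. *For some constant $\kappa\ne0$, the pair $(\kappa\mathbb G_{\rm cl}(q_0),\kappa\operatorname{Hess}(V_{\rm cl})(q_0))$ has the form (2.2). In particular $T=M^{-1}K$.*
2. *Let $\nu$ be the number of negative eigenvalues of $A$. If $T$ has no negative real eigenvalue, then $\kappa\mathbb G_{\rm cl}$ has at least $m$ positive and at least $\nu$ negative squares. In particular $\nu\le n-m$.*

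*Proof.* By rigidity, $\lambda X=\kappa X$ on $\mathcal D_{q_0}$, and $\kappa\ne0$ since $\lambda$ is invertible. The definition of $\lambda$ gives $\kappa\mathbb G_{\rm cl}(X,\cdot)=\mathbb G(X,\cdot)$ at $q_0$. Differentiate the second equation of (2.1) at $q_0$, where both differentials vanish. This gives $\kappa\operatorname{Hess}(V_{\rm cl})(X,\cdot)=\operatorname{Hess}(V)(X,\cdot)$, and proves part 1.

In part 2, $K+tM$ is nonsingular for all $t>0$, so its signature does not depend on $t$. For small $t$ it has at least $\nu$ negative squares, and for large $t$ it has the signature of $M$. Finally, $M$ is positive-definite on $\mathcal D_{q_0}$. ∎

**Proposition 5.4.** *Fix $\mathcal W$ and $q_0$, and suppose that $2m>n$. Then $(\mathbb G,\mathcal W)$ is rigid at $q_0$ whenever the 2-jet of $\mathbb G$ at $q_0$ lies outside a certain proper algebraic subset of the space of 2-jets of Riemannian metrics.*

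*Proof.* It is enough to find one jet $j_*$ at which rigidity already follows from the equations (5.1) for those $X$ with $\dim\mathcal N_X=m$. Indeed, finitely many such vectors $X_i$ then suffice. The tensors $R$ and $\nabla dy^a$ are rational functions of the jet. By Cramer's rule, the spaces $\mathcal N_{X_i}$ have bases that are rational in the jet and regular at $j_*$. Together with the symmetry condition, we obtain a linear system with rational coefficients for the $nm$ entries of $\lambda$. The inclusion always solves it, and some minor of order $nm-1$ is nonzero at $j_*$. Rigidity therefore holds wherever this minor and the denominators are nonzero.

Integrable codistributions of equal rank are locally diffeomorphic, so in constructing $j_*$ we may choose $\mathcal W$ as well as $\mathbb G$. Let $R$ be any algebraic curvature tensor on Euclidean $\mathbb R^n$, and let $\sigma_1,\dots,\sigma_r$ be symmetric bilinear forms. There is a metric $\mathbb G_{ij}=\delta_{ij}+O(|q|^2)$ with curvature $R$ at the origin. Put $y^a=q_{m+a}+\frac12\sigma_a(q,q)$. At the origin, $\mathcal D=\mathbb R^m$ and $\nabla dy^a=\sigma_a$. It remains to choose $R$ and the $\sigma_a$. In this proof $e_i$ and $e^i$ denote the standard basis and its dual. Recall that $1\le r\le m-1$.

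*The case $m\ge3$.* Take $\sigma_a(v,w)=v_{m+a}w_m+v_mw_{m+a}$. Then $\mathcal N_X=\mathbb R^m$ whenever $X_m\ne0$. For $a=1,\dots,r$ define the two-forms
$$\varphi_a=e^a\wedge e^m,\qquad\psi_a=(e^a+e^m)\wedge e^{m+a},$$
and put
$$R(v,w,X,Y)=\langle v\wedge w,X\wedge Y\rangle+\sum_a\big(\varphi_a(v,w)\psi_a(X,Y)+\psi_a(v,w)\varphi_a(X,Y)\big).$$
The Bianchi identity holds because $\varphi_a\wedge\psi_a=0$. Write $\lambda X=\lambda_0X+\sum_aZ_a(X)e_{m+a}$, with $\lambda_0X\in\mathbb R^m$. Then (5.1) reads
$$X\wedge\lambda_0X+\sum_a(X_a+X_m)Z_a(X)\,e_a\wedge e_m=0 .$$
This holds for $X_m\ne0$, and hence identically. Set $Z_b=0$ for $r<b\le m-1$, and take the exterior product with $X$. For distinct $a,b\le m-1$ we obtain
$$X_b(X_a+X_m)Z_a(X)=X_a(X_b+X_m)Z_b(X).$$
Since $m\ge3$, there is such an index $b$ for every $a$. By unique factorization, the linear form $Z_a$ is divisible by $X_a(X_b+X_m)$, so $Z_a=0$. Then $X\wedge\lambda_0X=0$ for all $X$, and $\lambda_0$ is a scalar.

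*The case $m=2$.* Here $r=1$ and $n=3$. Take $\sigma_1(v,w)=v_1w_2+v_2w_1$, so that $\mathcal N_X$ is the plane orthogonal to $(X_2,X_1,0)$ for $X\ne0$. Take
$$R(v,w,X,Y)=\langle\rho(v\times w),X\times Y\rangle,\qquad\rho e_1=-e_1,\quad\rho e_2=e_3,\quad\rho e_3=e_2 .$$
This is a curvature tensor because $\rho$ is symmetric. With $Y=\lambda X$, equation (5.1) becomes
$$X_1X_2Y_1-X_1^2Y_2+X_2^2Y_3=0 .$$
By the symmetry condition, $Y=(aX_1+bX_2,\ bX_1+cX_2,\ fX_1+gX_2)$ for some constants. Substitution gives
$$-bX_1^3+(a-c)X_1^2X_2+(b+f)X_1X_2^2+gX_2^3=0 .$$
Hence $b=f=g=0$ and $a=c$. ∎

**Theorem 5.5.** *Let $\mathcal W$ be integrable with $2m>n$, and let $(\mathbb G,\mathcal W)$ be rigid at $q_0$. By Proposition 5.4, this holds for an open dense set, of full measure, of 2-jets of $\mathbb G$.*

1. *Suppose that $\operatorname{Hess}(V)(q_0)$ is negative-definite on a subspace of $\mathcal D_{q_0}$ of dimension greater than $n-m$. This is the case at every nondegenerate maximum of $V$. Then every energy shaping feedback leaves the equilibrium exponentially unstable.*
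2. *There is a potential $V$, with a nondegenerate critical point of index one at $q_0$, for which the system is linearly controllable and the same conclusion holds.*

*Proof.* In part 1 we have $\nu>n-m$, so $T$ has a negative eigenvalue by Proposition 5.3.

For part 2 we choose the blocks $A$, $B$, $C_0$ of the Hessian. Let $A=\operatorname{diag}(a_1,\dots,a_m)$, where $a_1=-1$ and $a_2,\dots,a_m$ are distinct points of $(0,1)$. Choose $w\in\mathbb R^m$ with nonzero components and with $w_1^2>w_2^2+\dots+w_m^2$. Let $b\ne0$ be orthogonal to $w,Aw,\dots,A^{m-2}w$. No component of $b$ vanishes, since Vandermonde determinants in distinct nodes are nonzero. Hence $B=(b,0,\dots,0)$ satisfies (2.3). Take $C_0$ so that $C_0-B^\top A^{-1}B$ is positive-definite. The Hessian is then nondegenerate of index one.

For any energy shaping feedback, $T=M^{-1}K$ by Proposition 5.3, so $T(x,0)=(Ax,N^{-1}B^\top x)$. Put $\hat w=(w,0)$. Then $T^k\hat w=(A^kw,0)$ for $k\le m-1$, and the $x$-component of $T^m\hat w$ is $A^mw$. Since $T$ is self-adjoint for $M$,
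$$\hat w^\top MT^k\hat w=w^\top A^kw,\qquad0\le k\le2m-1 .$$
The characteristic polynomial $\chi$ of $T$ has degree $n\le2m-1$. The Cayley–Hamilton theorem therefore gives
$$\sum_iw_i^2\,\chi(a_i)=0 .$$
If all roots of $\chi$ were in $[0,\infty)$, we would have $\chi(-1)\ne0$ and $|\chi(a_i)|\le|\chi(-1)|$ for every $i$. This contradicts the choice of $w$. ∎

Some hypothesis on the metric is needed in Theorem 5.5, because controllable linear systems can be stabilized for every $m$ [18]. Theorems 4.5 and 5.5 together answer the question of the introduction.

**Corollary 5.6.** *Let $1\le m<n$. The following are equivalent.*

1. *Every linearly controllable analytic system with $n$ degrees of freedom, $m$ degrees of underactuation and an integrable control codistribution has a linearly stabilizing energy shaping feedback.*
2. $2m\le n$.

## 6. Example

Consider a planar chain of $n$ links whose first link is hinged to the ground. Let $\theta^i$ be the angle between the $i$th link and the upward vertical. Then
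$$\mathbb G=\sum_{i,j}g_{ij}\cos(\theta^i-\theta^j)\,d\theta^i\otimes d\theta^j,\qquad V=\sum_ik_i\cos\theta^i .$$
We assume that $(g_{ij})$ is positive-definite and that all $g_{ij}$ and $k_i$ are positive. For instance, massless rods of lengths $l_i$ that carry point masses $\mathsf m_i$ at their ends give, with unit gravity,
$$g_{ij}=l_il_j\sum_{k\ge\max(i,j)}\mathsf m_k,\qquad k_i=l_i\sum_{k\ge i}\mathsf m_k .$$
The joint angles are $\theta^1,\theta^2-\theta^1,\dots,\theta^n-\theta^{n-1}$. Place motors at any $r$ of the joints, where $1\le r<n$, and let $y^1,\dots,y^r$ be the corresponding joint angles. The equilibrium $q_0$ is the upright position $\theta=0$. A metric of this form, with $n=3$ and one motor, is the one for which all matching solutions were computed in [3, Section 7].

**Proposition 6.1.** *The upright chain has a linearly stabilizing energy shaping feedback if and only if it is linearly controllable and $2r\ge n$. In that case the closed-loop signatures that occur are exactly the $(p,n-p)$ with $n-r\le p\le r$, and each occurs for a feedback with all the properties in Theorem 4.5. Every energy shaping feedback with a definite closed-loop metric leaves the equilibrium exponentially unstable.*

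*Proof.* The Christoffel symbols are
$$\mathbb G(\nabla_{\partial_j}\partial_k,\partial_i)=\delta_{jk}\,g_{ij}\sin(\theta^i-\theta^j).$$
They vanish at $q_0$, and the $y^a$ are linear in $\theta$. Hence $\mathcal N_X=\mathsf T_{q_0}\mathsf Q$ for every $X$. Differentiating the Christoffel symbols at $q_0$ gives
$$R(\partial_i,\partial_j,X,Y)=g_{ij}(X^jY^i-X^iY^j).$$
Since $g_{ij}\ne0$, equation (5.1) says that $X\wedge\lambda X=0$ for all $X\in\mathcal D_{q_0}$. So the chain is rigid, whatever the number and position of the motors.

The Hessian of $V$ is negative-definite, so $\nu=m$. By Proposition 5.3, the closed loop is exponentially unstable unless its metric has at least $m=n-r$ squares of each sign. If the chain is not linearly controllable, then $A$ has an eigenvector $x\in\ker B^\top$, and $(x,0)$ is an eigenvector of every $T$ with a negative eigenvalue. This proves the necessity statements. Sufficiency follows from Theorem 4.5. ∎

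By (2.3), the chain is linearly controllable if and only if every open-loop normal mode moves some motor. For point masses, the inverse of $(g_{ij})$ is tridiagonal with nonzero off-diagonal entries, so no mode has $\theta^1=0$. A point-mass chain with a motor at its base can therefore be linearly stabilized by energy shaping exactly when it has at least $n/2$ motors in all.

For $n=2$ the chain is the Pendubot or the Acrobot. With point masses the Acrobot is also linearly controllable: a mode with $\theta^1=\theta^2$ would require $(g_{11}+g_{12})/k_1=(g_{12}+g_{22})/k_2$, which forces $\mathsf m_1=0$. Both can thus be made Lyapunov stable without gyroscopic forces, although every closed-loop energy that achieves this has a saddle at the equilibrium.

**Remark.** The example in [10, Section 5] has $\mathbb G=(1+y^2)\,dx^2+(1+x^2)\,dy^2$ and $\mathcal W=\operatorname{span}\{dy\}$. At the origin the Christoffel symbols vanish and the Gaussian curvature is $-2$. The system is therefore rigid, which explains why its closed-loop metric has to be indefinite. Theorem 4.5 shows that it can nevertheless be made Lyapunov stable. It is remarked in [10] that a positive-definite closed-loop metric becomes possible after adding $2xy\,(dx\otimes dy+dy\otimes dx)$ to $\mathbb G$. That term makes the Gaussian curvature vanish at the origin, and so removes the obstruction (5.1).

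## 7. Summary

We considered analytic systems with an integrable control codistribution, and energy shaping with metrics of any signature and no gyroscopic forces. In this setting linear controllability guarantees linear stabilization exactly when at least half of the degrees of freedom are actuated. In that range it suffices to add to the Lagrangian a polynomial of degree at most four in the actuated positions and velocities, and the closed loop can be made stable for doubly exponentially long times. With fewer actuators, the curvature of a generic metric forces every closed loop to have the linearization of a basic one, and no nondegenerate maximum of the potential can be stabilized. Lyapunov stability was obtained for two degrees of freedom. Whether it can always be achieved when $n\ge3$ and $2m\le n$ is left open.
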